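# Powers of infinitely divisible variance functions, with an application to Jeffreys and Shtarkov distributions

Claude

*Autonomous unpublished manuscript*

*Keywords:* Absolutely monotone function; Infinite divisibility; Jeffreys prior; Natural exponential family; Shtarkov distribution; Variance function

**Abstract.** Natural exponential families (NEF's) having a Shtarkov distribution but no Jeffreys distribution have been constructed by squaring the variance functions of infinitely divisible NEF's on the positive half-line. In this note we ask what can be used in place of the square. We show that the $p$th power of every such variance function is again one if and only if $p=1$ or $p\ge 3/2$. More generally, a positive mixture of monomials in several variables preserves these variance functions if and only if, for each variable, the exponents are either all positive integers or all at least $3/2$. We then present new classes of NEF's for which only the Shtarkov distribution exists, and show that the known construction holds in general exactly for the exponents $3/2\le p\le 2$.

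## 1. Introduction

A natural exponential family (NEF) is determined by its variance function (VF), but it is usually hard to decide whether a given function is a VF. Operations that produce new VF's from old ones are therefore a main source of examples. A convenient setting for them is the class $\mathcal A$ of VF's of infinitely divisible (i.d.) NEF's whose support has left endpoint $0$. Two properties of this class are basic:

(a) It contains $\mu^p$ for every real $p\ge1$ [6], and every nonzero convergent power series with nonnegative coefficients and no constant term ([1,12]; see [2] for recent constructions based on this fact).

(b) It is closed under multiplication [4].

Bar-Lev, Bshouty, Grünwald and Harremoës [5] used (b) to construct NEF's that have a Shtarkov distribution but no Jeffreys distribution. The decisive step in each of their constructions is to square a member of $\mathcal A$. Properties (a) and (b) suggest that any real power $p\ge1$ should also preserve $\mathcal A$, and all the examples in (a) agree with this guess. The guess is nevertheless false. We prove that

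$$V^p\in\mathcal A\ \text{ for every }V\in\mathcal A\quad\Longleftrightarrow\quad p=1\ \text{ or }\ p\ge 3/2 .$$

For $1<p<3/2$, the function $V^p$ need not be the VF of any NEF.

Our main theorem determines all positive mixtures of monomials, in any number of variables, that preserve $\mathcal A$. For instance, $V+V^2$ and $V^{3/2}+V^{8/5}$ always belong to $\mathcal A$. In contrast, $V+V^{5/2}$, $V_1+V_2$ and $(V_1V_2)^{1/2}$ need not. Operations that are not mixtures of monomials are not classified here.

The closest earlier work is that of Bar-Lev, Bshouty, Enis and Ohayon [4] on products and compositions, and we claim no novelty for sufficiency when all the exponents are integers. To our knowledge, the threshold $3/2$ and the classification are new. The idea of excluding a candidate VF by analytic continuation has been used before, notably in [3]. The form of the answer recalls the theorem of FitzGerald and Horn [9] on entrywise powers of positive definite matrices, although we do not use that theorem.

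### Background

The Shtarkov distribution of a model is its maximized likelihood, normalized to have total mass one. It gives the code of minimax regret. The Jeffreys distribution is the Bayes mixture whose prior is proportional to the square root of the Fisher information, and it is the usual approximation to the Shtarkov distribution in minimum description length inference [10]. Either normalization may be impossible. Grünwald and Harremoës [11] found an NEF for which only the first is possible.

In [5, Theorem 3] this example was turned into a general method. If $V\in\mathcal A$ has mean domain $\mathbb R^+$ and $V(\mu)/\mu$ has a finite positive limit at infinity, then $(1+\mu)^2V^2(\log(1+\mu))$ is the VF of such a family. We shall see that this statement remains true with $V^p$ in place of $V^2$ exactly when $3/2\le p\le2$.

Section 2 formulates the problem and proves the main theorem. Section 3 gives two parametric classes of NEF's having only a Shtarkov distribution, followed by the sharp form of [5, Theorem 3].

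## 2. The problem's formulation

Let $\nu$ be a nondegenerate positive measure on $\mathbb R$ whose cumulant transform $k(\theta)=\log\int e^{\theta x}\nu(dx)$ is finite on an open interval. The NEF generated by $\nu$ consists of the laws $e^{\theta x-k(\theta)}\nu(dx)$. Its mean function is $\mu(\theta)=k'(\theta)$, and its VF is defined on the mean domain by $V(\mu(\theta))=k''(\theta)$. Thus $d\theta=d\mu/V(\mu)$; see [12,13].

Following [4,5], we write $V\in\mathcal A$ if $V$ is defined on an interval $M=(0,\alpha)$, $0<\alpha\le\infty$, is the VF of an i.d. NEF there, and satisfies

$$\int_0^{\mu_1}\frac{d\mu}{V(\mu)}=\infty,\qquad \mu_1\in M. \tag{1}$$

We allow $M$ to be an initial segment of the mean domain, which makes no difference when $\alpha=\infty$. Several members of $\mathcal A$ are always considered on their common interval. By (1), $\theta$ ranges over a half-line $(-\infty,r)$, with $r\le\infty$.

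For $M=\mathbb R^+$, the condition studied in [5] is

$$\int_1^\infty\frac{\mu\,d\mu}{V(\mu)}<\infty\qquad\text{and}\qquad\int_1^\infty\frac{d\mu}{V(\mu)^{1/2}}=\infty. \tag{2}$$

Under (2), the family restricted to means $\mu\ge1$ has a Shtarkov distribution and no Jeffreys distribution [5,11].

Let $\kappa$ be a positive measure on $\mathbb R^d$ such that

$$F(v_1,\dots,v_d)=\int v_1^{p_1}\cdots v_d^{p_d}\,\kappa(dp) \tag{3}$$

is finite on $(0,\infty)^d$. Then $F$ is real analytic. We assume throughout that $F$ depends on each of its variables. We say that $F$ *operates on* $\mathcal A$ if $F(V_1,\dots,V_d)\in\mathcal A$ for all $V_1,\dots,V_d\in\mathcal A$. Our question is: which functions (3) operate on $\mathcal A$?

A function on $(-\infty,r)$ is *absolutely monotone* if it and all its derivatives are nonnegative. By Bernstein's theorem, these are exactly the functions $\int_{[0,\infty)}e^{\theta x}\rho(dx)$ with $\rho\ge0$. They are closed under pointwise limits and convergent positive mixtures [14, Chapter 1].

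For a positive smooth function $V$ on $M$, put

$$D_V=V(\mu)\frac{d}{d\mu}=\frac d{d\theta},\qquad \mathcal C(V)=\{f\in C^\infty(M):D_V^nf\ge0\text{ for all }n\ge0\}.$$

The cone $\mathcal C(V)$ is closed under sums, products and $D_V$. Under (1), it consists of the functions that are absolutely monotone in $\theta$. We shall repeatedly use the following observation: *a set of nonnegative smooth functions that is mapped into itself by $D_V$ is contained in $\mathcal C(V)$.*

We need four lemmas. The first two are essentially known, and we prove them in the form required here.

**Lemma 1** (cf. [8]). *Let $V$ be positive and smooth on $M$ and satisfy (1). Then $V\in\mathcal A$ if and only if the function $\mu$ belongs to $\mathcal C(V)$. In that case $V=D_V\mu\in\mathcal C(V)$ as well.*

**Proof.** We may assume $r>0$. If $\mu\in\mathcal C(V)$, then $\mu(\theta)=\int e^{\theta x}\sigma(dx)$ for a finite measure $\sigma$ on $[0,\infty)$, and $\sigma(\{0\})=\mu(-\infty)=0$. Hence $\mu(\theta)$ is the derivative of $\int(e^{\theta x}-1)x^{-1}\sigma(dx)$, which is the cumulant transform of an i.d. law.

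Conversely, let $V\in\mathcal A$. As $\theta\to-\infty$, the mean tends to the left endpoint of the support, which is therefore $0$. The Lévy–Khintchine formula for laws on $[0,\infty)$ then shows that $k'$ is absolutely monotone. $\square$

**Lemma 2** (cf. [4, Theorem 1]).

(i) *If $V_1,V_2\in\mathcal A$, then $V_1V_2\in\mathcal A$ and $\mathcal C(V_1)\cup\mathcal C(V_2)\subset\mathcal C(V_1V_2)$.*

(ii) *If $V\in\mathcal A$ and $0<h\in\mathcal C(V)$, then $hV\in\mathcal A$ and $\mathcal C(V)\subset\mathcal C(hV)$.*

**Proof.** The functions $V_2$ and $h$ are nondecreasing, hence bounded near $0$. So $V_1V_2$ and $hV$ satisfy (1). Since $V_i\in\mathcal C(V_i)$ and

$$D_{V_1V_2}(f_1f_2)=(D_{V_1}f_1)(V_2f_2)+(V_1f_1)(D_{V_2}f_2),$$

the set of finite sums of products $f_1f_2$, with $f_i\in\mathcal C(V_i)$, is mapped into itself by $D_{V_1V_2}$. Similarly, $D_{hV}=hD_V$ maps $\mathcal C(V)$ into itself. This gives the inclusions, and Lemma 1 gives the rest. $\square$

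Lemma 2 explains why the usual examples show no threshold. Suppose that $V\in\mathcal A$ and $V'\in\mathcal C(V)$. The identity $D_V(V^tg)=V^t(tV'g+D_Vg)$ shows that $V^t\in\mathcal C(V)$ for all $t\ge0$. Hence $V^p\in\mathcal A$ for all $p\ge1$. This applies to all the VF's in (a), and to the VF $(1+\mu)\log(1+\mu)$ used in [5].

For a general $V\in\mathcal A$, put $v=k''$. We need $(v^{p-1}d/d\theta)^nv^p\ge0$ for all $n$. When this expression is expanded, the term containing $(v')^n$ has coefficient $\prod_{j=0}^{n-1}(p-j(2-p))$. For $1<p<2$, this coefficient is negative for some $n$ unless $p/(2-p)$ is an integer. Thus positivity cannot in general be checked term by term. The next lemma overcomes this difficulty by a change of variables.

**Lemma 3.** *Let $V\in\mathcal A$, let $0<h\in\mathcal C(V)$, and put $W=h^{1/2}V$. Then $W\in\mathcal A$. Moreover, $\mathcal C(W)$ contains $\mathcal C(V)$ and all the real powers $h^t$, $t\ge0$.*

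**Proof.** Let $\theta$ be the canonical parameter of $V$, and let primes denote derivatives in $\theta$. Write

$$h=\int_{[0,\infty)} e^{\theta x}\rho(dx),\qquad w=h^{1/2},\qquad D=D_W=w\frac{d}{d\theta},\qquad R=D\log w=\frac{h'}{2w}.$$

We first show that $R\in\mathcal C(W)$.

At a fixed $\theta$, the number $D^nR$ is a continuous function of $h>0,h',\dots,h^{(n+1)}$. These finitely many integrals can be approximated simultaneously by truncating and discretizing $\rho$. We may therefore assume that $\rho$ is concentrated on points $0=x_0<x_1<\dots<x_J$.

Put $z_l=\rho(\{x_l\})e^{x_l\theta}$, so that $h=z_0+\dots+z_J$. For $1\le i\le J$, define

$$\delta_i=x_i-x_{i-1},\qquad T_i=z_i+\dots+z_J,\qquad X_i=\frac{T_i}{2w},\qquad Y_i=w-X_i .$$

Since $0\le T_i\le w^2$, all the $X_i$ and $Y_i$ are nonnegative. Writing $x_l=\delta_1+\dots+\delta_l$, we find

$$h'=\sum_j\delta_jT_j,\qquad T_i'=\sum_j\delta_jT_{\max(i,j)},\qquad R=\sum_j\delta_jX_j .$$

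Also $Dw=wR=h'/2$. Consequently,

$$DX_i=\tfrac12T_i'-RX_i=\sum_j\delta_j\bigl(wX_{\max(i,j)}-X_iX_j\bigr),\qquad DY_i=\tfrac12(h'-T_i')+RX_i .$$

Because $X_iX_j=X_{\max(i,j)}X_{\min(i,j)}$, we obtain the closed system

$$\begin{aligned}
DX_i&=\sum_j\delta_j\,X_{\max(i,j)}\,Y_{\min(i,j)},\\
DY_i&=\frac12\sum_{l<i}x_lz_l+X_i\sum_j\delta_jX_j,\\
Dz_l&=x_lz_l\,(X_1+Y_1).
\end{aligned} \tag{4}$$

Every coefficient in (4) is nonnegative. By induction, each $D^nR$ is a polynomial with nonnegative coefficients in the nonnegative quantities $X_i,Y_i,z_l$. This proves that $R\in\mathcal C(W)$.

We return to a general $\rho$. For $f\in\mathcal C(V)$, $t\ge0$ and $g\in\mathcal C(W)$,

$$D(fh^tg)=(D_Vf)\,h^{t+1/2}g+fh^t\,(2tRg+Dg).$$

Thus the set of finite sums of such products $fh^tg$ is mapped into itself by $D$, and so lies in $\mathcal C(W)$. In particular, $\mathcal C(W)$ contains $\mathcal C(V)$, hence $\mu$, and every $h^t$. Finally, $W$ satisfies (1) because $h$ is bounded near $0$, and Lemma 1 applies. $\square$

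The last lemma provides the obstruction. We write $\mathbb N=\{1,2,\dots\}$.

**Lemma 4.** *Let $F$ be as in (3) with $d=1$, and put $G(v)=F(v)/v$. Assume that*

$$\Bigl((v-c)\,G(v)\frac d{dv}\Bigr)^nF(v)\ge0\qquad\text{for all }v>c>0\text{ and }n\ge0. \tag{5}$$

*Then $\kappa$ is concentrated on $\mathbb N$ or on $[3/2,\infty)$.*

**Proof.** Taking $n=1$ shows that $F$ is nondecreasing, so $\kappa$ has no mass on $(-\infty,0)$. Since $F$ is not constant, $F'>0$. Let $p_0$ be the smallest point of the support of $\kappa$. We assume that $p_0<3/2$ and show that $\kappa$ is concentrated on $\mathbb N$.

Consider the probability measures $\kappa_c(dp)=c^p\kappa(dp)/F(c)$. For $c<1$ and $\varepsilon>0$, we have $F(c)\ge\kappa([p_0,p_0+\varepsilon])\,c^{p_0+\varepsilon}$. Hence $d\kappa_c/d\kappa=O(c^\varepsilon)$ uniformly on $(p_0+2\varepsilon,\infty)$. It follows that, as $c\to0$,

$$\frac{F(ct)}{F(c)}=\int t^p\kappa_c(dp)\to t^{p_0}\quad(t>0),\qquad \bar p_c:=\int p\,\kappa_c(dp)\to p_0 . \tag{6}$$

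*Step 1: a change of variable.* Put $g_c(t)=G(c)/G(ct)=tF(c)/F(ct)$ and

$$\xi_c(y)=(y-1)\exp\int_1^y\frac{g_c(t)-1}{t-1}\,dt=\frac{y-1}{y}\exp\int_1^y\frac{g_c(t)-t^{-1}}{t-1}\,dt,\qquad y>0 .$$

This function is real analytic. Its derivative is $g_c(y)$ times the first exponential, and so is positive. Thus $\xi_c$ maps $(0,\infty)$ onto an interval $(-a_c,b_c)$ containing $0$. We claim that

$$a_c<4<b_c\qquad\text{for all sufficiently small }c. \tag{7}$$

By Jensen's inequality, $g_c(t)\le t^{1-\bar p_c}$. Therefore, as soon as $\bar p_c<3/2$,

$$\log a_c=\int_0^1\frac{g_c(t)-1}{1-t}\,dt<\int_0^1\frac{t^{-1/2}-1}{1-t}\,dt=\log4 .$$

For the other inequality, fix $y>1$. The functions $F(ct)/F(c)$ are convex in $\log t$ and converge pointwise, so they are uniformly Lipschitz on $[1,y]$ for small $c$. They are also at least $1$ there. Hence $(g_c(t)-1)/(t-1)$ is uniformly bounded on $[1,y]$, and we may let $c\to0$ in the inequality $b_c\ge\xi_c(y)$. Letting $y\to\infty$ afterwards gives

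$$\liminf_{c\to0}\log b_c\ge\int_1^\infty\frac{t^{1-p_0}-t^{-1}}{t-1}\,dt>\int_1^\infty\frac{t^{-1/2}-t^{-1}}{t-1}\,dt=\log4 .$$

This proves (7).

*Step 2: analytic continuation.* Let $c$ satisfy (7). Put $x=\xi_c(v/c)$, and define the real analytic function $H_c$ on $(-a_c,b_c)$ by $H_c(x)=F(v)$. We have

$$x\frac d{dx}=\frac{(v-c)\,G(v)}{G(c)}\,\frac d{dv}. \tag{8}$$

By (5), $H_c(e^\tau)$ is absolutely monotone for $\tau<\log b_c$. By Bernstein's theorem, it extends holomorphically to the half-plane $\operatorname{Re}\tau<\log b_c$.

Since $H_c$ is analytic at $0$, this extension is a convergent power series in $e^\tau$ when $\operatorname{Re}\tau$ is sufficiently negative. It is therefore $2\pi i$-periodic throughout the half-plane. Consequently, $H_c$ extends holomorphically to the disc $|x|<b_c$. By (7), this disc contains the point $x=-a_c$, which corresponds to $v=0$.

*Step 3: the behaviour at $v=0$.* Fix two distinct values $c_1,c_2$ satisfying (7). For each of them, $H_c-F(0+)$ has a zero of finite order at $-a_c$. By (8), $x+a_c$ is asymptotic to a positive multiple of $\int_0^vdt/G(t)$ as $v\downarrow0$. The two orders are therefore equal, say to $m\ge1$. Put

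$$\eta=\bigl(F(v)-F(0+)\bigr)^{1/m}.$$

For either value of $c$, the variable $\eta$ extends to a holomorphic function of $x$ with a simple zero at $-a_c$. Hence $x$ is a holomorphic function of $\eta$ near $0$, and so is

$$\Phi_c:=G(c)\,xH_c'(x)=(v-c)\,G(v)F'(v).$$

For small $\eta>0$, we have

$$v=c_1+(c_2-c_1)\frac{\Phi_{c_1}}{\Phi_{c_1}-\Phi_{c_2}} .$$

Thus $v$ extends to a meromorphic function of $\eta$ near $0$. It tends to $0$ as $\eta\downarrow0$, so it is holomorphic there, with a zero of some order $l\ge1$.

By (8), $G(v)=G(c)\,x\,(v-c)^{-1}\,dv/dx$, which vanishes to order exactly $l-1$. Hence $F(v)=vG(v)$ is asymptotic to a positive multiple of $v^{2-1/l}$. By (6), $p_0=2-1/l$. Since $p_0<3/2$, we must have $l=1$.

It follows that $F(0+)=0$ and that $\eta$, and with it $F=\eta^m$, is a holomorphic function of $v$ near $0$. Let $f_nv^n$ be the leading term of the Taylor series of $F$. Then $n$ is the smallest point of the support of $\kappa$ by (6), and $\kappa(\{n\})=f_n$ by dominated convergence. Removing this atom leaves a positive measure whose transform is either zero or analytic with a zero of higher order. Repeating the argument shows that $\kappa$ is concentrated on $\mathbb N$. $\square$

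We can now state the main theorem. Call $V$ a *two-Poisson VF* if its NEF is generated by the law of $aZ_1+bZ_2$, where $a,b>0$ and $Z_1,Z_2$ are independent Poisson variables. Such a $V$ belongs to $\mathcal A$, has $M=\mathbb R^+$, and satisfies $V(\mu)/\mu\to\max(a,b)$ as $\mu\to\infty$.

**Theorem 5.** *For $F$ as in (3), the following are equivalent.*

(i) *$F$ operates on $\mathcal A$.*

(ii) *$F(V_1,\dots,V_d)\in\mathcal A$ for all two-Poisson VF's $V_1,\dots,V_d$.*

(iii) *Each one-dimensional marginal of $\kappa$ is concentrated on $\mathbb N$ or on $[3/2,\infty)$.*

*In particular, $v^p$ operates on $\mathcal A$ if and only if $p=1$ or $p\ge3/2$.*

**Proof.** Clearly (i) implies (ii).

Assume (iii), and let $V_1,\dots,V_d\in\mathcal A$. Put $e_i=3/2$ if the $i$th marginal is concentrated on $[3/2,\infty)$, and $e_i=1$ otherwise. Then $V_i^{e_i}\in\mathcal A$, and

$$V_i^{\,p_i-e_i}\in\mathcal C(V_i^{e_i})\qquad\text{for }\kappa\text{-almost every }p .$$

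When $e_i=3/2$, this is Lemma 3 with $h=V=V_i$. When $e_i=1$, it holds because $p_i-1$ is a nonnegative integer.

By Lemma 2(i), $W=\prod_iV_i^{e_i}$ belongs to $\mathcal A$, and $\prod_iV_i^{p_i-e_i}\in\mathcal C(W)$ for $\kappa$-almost every $p$. Integrating with respect to $\kappa$ gives $F(V_1,\dots,V_d)/W\in\mathcal C(W)$. Lemma 2(ii) now yields (i).

Finally, assume (ii). By symmetry, it suffices to treat the first marginal. It is the representing measure of $F_1(v)=F(v,1,\dots,1)$. It is not concentrated at $0$, because $F$ depends on $v_1$, so $F_1$ is not constant.

Fix $c>0$. For $N>1$, let $V_1$ be the two-Poisson VF with mean function $e^{c\theta}+N^{-1}e^{cN\theta}$. For $i\ge2$, let $V_i(\mu)=\mu$, which is the two-Poisson VF with $a=b=1$. In the variable $s=cN\theta$ we have, as $N\to\infty$,

$$\mu=e^{s/N}+\frac{e^s}{N}\to1,\qquad V_1=c\,(e^{s/N}+e^s)\to c\,(1+e^s), \tag{9}$$

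locally uniformly together with all derivatives in $s$.

The function $U=F(V_1,\mu,\dots,\mu)$ belongs to $\mathcal A$, and $D_U=cN\,(U/V_1)\,d/ds$. By Lemma 1,

$$\Bigl(\frac U{V_1}\frac d{ds}\Bigr)^nU\ge0,\qquad n\ge0 .$$

Let $N\to\infty$ and put $v=c(1+e^s)$, so that $d/ds=(v-c)\,d/dv$. We obtain (5) for $F_1$, and Lemma 4 gives (iii).

The last assertion follows for $p\ne0$. For $p=0$, condition (1) fails. $\square$

**Remark 6.** For $1<p<3/2$, there is a two-Poisson VF whose $p$th power is not the VF of any NEF, i.d. or not. Indeed, choose a two-Poisson $V$ with $W=V^p\notin\mathcal A$. The function $W$ satisfies (1). Suppose that $nW$ were a VF for every $n\in\mathbb N$, and let $k$ be the cumulant transform of the member with mean $1$ when $n=1$. The corresponding member for $nW$ has cumulant transform $k(n\theta)/n$. After rescaling, $k/n$ is a cumulant transform for every $n$. Then $W$ is i.d., a contradiction. So $(n^{1/p}V)^p$ is not a VF for some $n$, and $n^{1/p}V$ is again a two-Poisson VF.

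**Remark 7.** A single family shows the whole gap. Let $V$ be the VF of the NEF generated by $\sum_{i\ge1}Z_i/i!$, where the $Z_i$ are independent Poisson variables with mean $1$. Then $V\in\mathcal A$ and

$$\{p:V^p\in\mathcal A\}=\{1\}\cup[3/2,\infty).$$

To see this, put $\theta=j!\,(s-2\log(j+1))$ in

$$((j+1)!)^2\,k''(\theta)=\sum_{i\ge1}\Bigl(\frac{(j+1)!}{i!}\Bigr)^2e^{\theta/i!},$$

and let $j\to\infty$ with $s$ in a compact subset of $\mathbb C$. The term $i=j$ equals $e^s$, the term $i=j+1$ tends to $1$, and the later terms total $O(j^{-2})$. On setting $m=j!/i!$, the earlier terms are bounded in total by

$$(j+1)^2\sum_{m\ge j}m^2\Bigl(\frac{|e^s|}{(j+1)^2}\Bigr)^m\to0 .$$

So the sum tends to $1+e^s$, together with all derivatives. If $V^p\in\mathcal A$, passing to the limit as in the proof of Theorem 5 gives (5) for $F(v)=v^p$ and $c=1$. Homogeneity gives (5) for all $c$, and Lemma 4 applies.

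**Remark 8.** For $p\ge3/2$ we have proved more than infinite divisibility. By Lemmas 2 and 3, every positive power of $V^p$ lies in $\mathcal C(V^p)$. Hence, if $\Pi$ is the Lévy measure of a member of the NEF with VF $V^p$, then the normalized measure $x^2\Pi(dx)$ is itself i.d.

The same lemmas have a purely analytic consequence, obtained by taking $V=\mu^2$ and $h=f(1/\mu)$. If $f>0$ is completely monotone and $q\ge1/2$, then the inverse of $y\mapsto\int_0^yf(t)^{-q}dt$ has a derivative all of whose positive powers are completely monotone. It is thus a Horn–Bernstein function in the sense of [7].

## 3. Parametric classes of VF's with a Shtarkov but no Jeffreys distribution

We now combine Theorem 5 with the logarithmic substitution of [5]. For a positive smooth function $W$ on $\mathbb R^+$, put

$$W^*(\mu)=(1+\mu)^2\,W(\log(1+\mu)).$$

In the variable $u=\log(1+\mu)$,

$$D_{W^*}=e^uW(u)\frac d{du},\qquad\frac{\mu\,d\mu}{W^*(\mu)}=\frac{(1-e^{-u})\,du}{W(u)},\qquad\frac{d\mu}{W^*(\mu)^{1/2}}=\frac{du}{W(u)^{1/2}} . \tag{10}$$

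If $W\in\mathcal A$, then $e^u$ and $e^u-1$ belong to $\mathcal C(W)$. By Lemma 2(ii), $e^uW\in\mathcal A$ and $e^u-1\in\mathcal C(e^uW)$. By (10), $W^*$ then satisfies (1) and $\mu\in\mathcal C(W^*)$. Hence $W\in\mathcal A$ implies $W^*\in\mathcal A$.

It also follows from (10) that $W^*$ satisfies (2) if and only if

$$\int_1^\infty\frac{du}{W(u)}<\infty\qquad\text{and}\qquad\int_1^\infty\frac{du}{W(u)^{1/2}}=\infty . \tag{11}$$

**Class 1:** Take $W(u)=au^p$ with $a>0$, which belongs to $\mathcal A$ for $p\ge1$. Condition (11) holds exactly when $1<p\le2$. Hence

$$\bigl\{\,a(1+\mu)^2\log^p(1+\mu):\ a>0,\ 1<p\le2\,\bigr\}$$

is a class of i.d. VF's satisfying (2). Exponents below $3/2$ are allowed here because the starting family is Poisson.

**Class 2:** For $b>0$, the mean function $4(e^\theta+e^{2\theta})/b$ defines a Hermite family, with VF

$$V(\mu)=\frac2b\Bigl(1+b\mu-\sqrt{1+b\mu}\Bigr).$$

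This VF is asymptotically linear, and $V^p\in\mathcal A$ for $p\ge3/2$ by Theorem 5. Writing $\ell=\log(1+\mu)$, we conclude that

$$\Bigl\{\,a(1+\mu)^2\bigl(1+b\ell-\sqrt{1+b\ell}\,\bigr)^p:\ a>0,\ b>0,\ 3/2\le p\le2\,\Bigr\}$$

is a class of i.d. VF's satisfying (2).

Both classes have the form $(F\circ V)^*$. The following theorem determines when this construction succeeds for every starting family allowed in [5, Theorem 3], which is the case $F(v)=v^2$.

**Theorem 9.** *Let $F$ be as in (3) with $d=1$. The following are equivalent.*

(i) *For every $V\in\mathcal A$ with $M=\mathbb R^+$ and $\lim_{\mu\to\infty}V(\mu)/\mu\in(0,\infty)$, the function*

$$(1+\mu)^2\,F\bigl(V(\log(1+\mu))\bigr)$$

*belongs to $\mathcal A$ and satisfies (2).*

(ii) *Either $\kappa$ is concentrated on $[3/2,2]$, or $F(v)=av+bv^2$ with $a\ge0$ and $b>0$.*

*In particular, (i) holds for $F(v)=v^p$ if and only if $3/2\le p\le2$.*

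**Proof.** Put $W=F\circ V$. We first show that $W^*\in\mathcal A$ for all the VF's $V$ in (i) if and only if $\kappa$ is concentrated on $\mathbb N$ or on $[3/2,\infty)$. Sufficiency follows from Theorem 5 and the observation after (10).

For necessity, let $V$ be the two-Poisson VF in (9), whose mean is now denoted by $u$. If $W^*\in\mathcal A$, then Lemma 1 and (10) give

$$\Bigl(e^u\,\frac{F(V)}{V}\,\frac d{ds}\Bigr)^n\bigl(e^{2u}F(V)\bigr)\ge0,\qquad n\ge0 .$$

As $N\to\infty$, we have $u\to1$ and $V\to c(1+e^s)$, together with all derivatives in $s$. The exponential factors become positive constants, and we obtain (5). Lemma 4 proves necessity.

Now suppose that $\kappa$ is concentrated on $\mathbb N$ or on $[3/2,\infty)$, so that $F$ is increasing. If $V(u)/u\to\beta\in(0,\infty)$, then $F(\beta u/2)\le W(u)\le F(2\beta u)$ for large $u$. Hence (11) holds for $W$ if and only if it holds for $F$.

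Let $p_1\le\infty$ be the supremum of the support of $\kappa$. On $[1,\infty)$, the function $F$ is bounded below by a positive multiple of $v^p$ for each $p<p_1$. If $p_1$ is finite, $F$ is also bounded above there by $F(1)v^{p_1}$. Thus the first integral in (11) is finite exactly when $p_1>1$, and the second is infinite exactly when $p_1\le2$. Together with the condition on $\kappa$, this is (ii). $\square$
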